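\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ox}{\overline{x}}
\newcommand{\Prox}{\mathrm{Prox}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\V}{\mathcal{V}}

\title{Star Quasiconvexity: Optimal Rates and Acceleration for Proximal Methods on Star-Shaped Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We study how fast a strongly star quasiconvex function with modulus $\gamma$ can be minimized over a closed star-shaped set by any method, deterministic or randomized, that evaluates the proximity operator $N$ times with parameters at most $\beta_1,\dots,\beta_N$. For nondecreasing parameters, the best dimension-free reduction factor for the distance to the solution is exactly $\prod_k(1+\gamma\beta_k)^{-1}$. This is the square of the factor proved by Khanh and Lara for the proximal point algorithm. We also find the exact optimal bound for the function values. For arbitrary parameters, we determine the logarithm of the optimal factor up to absolute constants, by means of a randomized accelerated method and a matching lower bound. In particular, the assumption $\inf_k\beta_k>0$ can be replaced by $\sum_k\sqrt{\beta_k}=+\infty$, which is necessary and sufficient for dimension-free convergence.

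\medskip
\noindent{\small \emph{Keywords}: Nonconvex optimization; Star quasiconvexity; Proximal point methods; Acceleration; Lower complexity bounds}

\medskip
\noindent{\bf AMS subject classifications:} 90C26; 90C60; 65K05
\end{abstract}

\section{Introduction}

Let $K\subseteq\R^n$ be closed and let $h$ be a lower semicontinuous (lsc) function, finite on $K$. We consider the problem
\begin{equation}\label{P}
\min_{x\in K}\,h(x), \tag{P}
\end{equation}
where $K$ is star-shaped at a solution $\ox$ and $h$ is strongly star quasiconvex on $K$ with modulus $\gamma>0$. Our subject is the best rate at which \eqref{P} can be solved through the proximity operator of $h$.

The proximal point algorithm (PPA) for \eqref{P} was analyzed by Khanh and Lara in 2025. For proximal parameters $\beta_k\ge\beta>0$, they proved that each iteration divides the \emph{squared} distance to $\ox$ by at least $1+\gamma\beta$ \cite[Theorem 36]{KL}, that is,
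\begin{equation}\label{KLrate}
\|x^N-\ox\|\le(1+\gamma\beta)^{-N/2}\|x^0-\ox\|.
\end{equation}
They gave no rate for the function values. Later works treat high-order proximal steps for quasar-convex functions \cite{ABKLY}, inexact steps for strongly star-monotone operators \cite{BLY}, and optimal constants in the related growth conditions \cite{MSHS}.

Accelerated proximal methods go back to G\"uler \cite{Guler}, whose rate for convex functions is governed by $\sum_k\sqrt{\beta_k}$ instead of $\sum_k\beta_k$. Acceleration has since been extended to quasar-convex functions \cite{HSS,MR,WW}. These analyses bound $h(x)-h(\ox)$ by the slope of $h$ at $x$ toward $\ox$, a bound which star quasiconvexity does not supply.

Exact lower bounds are known for proximal methods on convex functions \cite{JGR}, for the residuals of resolvent methods on strongly monotone operators \cite{PR}, and for gradient methods under the restricted secant inequality together with an upper error bound \cite{GGIM}. To our knowledge, none is available for \eqref{P}, where each proximal step solves a nonconvex problem globally and so carries nonlocal information on $h$. This leads us to ask:

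\begin{center}
{\it What is the best rate that any proximal method can guarantee for \eqref{P},\\ and for which parameters $\{\beta_k\}_k$ can convergence be guaranteed at all?}
\end{center}

{\bf Our Contribution:} Let $\D_N$ be the best dimension-free factor by which $N$ proximal steps can reduce the distance to $\ox$ (Definition \ref{def:method}). First, for nondecreasing parameters we prove in Theorem \ref{thm:exact} that
\[
\D_N=\prod_{k=1}^N(1+\gamma\beta_k)^{-1},
\]
and we compute the optimal bound for the function values exactly. An over-relaxed PPA attains both. Thus the exponent in \eqref{KLrate} can be doubled, and no use of memory, function values or randomization improves it further. Second, we give a randomized accelerated method with error $O(1/\sum_{k\le N}\sqrt{\beta_k})$, under no additional assumption on $K$ or $h$ (Theorem \ref{thm:acc}). It converges for parameters such as $\beta_k=k^{-3/2}$, for which the PPA fails. Third, for \emph{every} positive sequence and every $N$, Theorem \ref{thm:all} shows that
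\[
\Gamma_N^{-4}\le\D_N\le\Gamma_N^{-1/10},
\]
where
\begin{equation}\label{Gamma}
\Gamma_0:=1,\qquad \Gamma_k:=\Gamma_{k-1}+\gamma\sqrt{\beta_k}\,\max_{1\le j\le k}\sqrt{\beta_j}\,\Gamma_{j-1}.
\end{equation}
Hence $\D_N\to0$ if and only if $\sum_k\sqrt{\beta_k}=+\infty$. Finally, we show that the exponent of the accelerated rate is optimal for rapidly decaying parameters (Proposition \ref{prop:fast}).

\medskip

Section \ref{sec:2} fixes the setting. Section \ref{sec:3} constructs the worst-case functions. The exact rates are proved in Section \ref{sec:4}, and arbitrary parameters are treated in Section \ref{sec:5}. Section \ref{sec:6} lists what remains open.

\section{Preliminaries}\label{sec:2}

We use the Euclidean structure of $\R^n$. Inequalities between vectors are coordinatewise. For $x,y\in\R^n$ and $t\in\R$,
\begin{equation}\label{iden}
\|tx+(1-t)y\|^2=t\|x\|^2+(1-t)\|y\|^2-t(1-t)\|x-y\|^2.
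\end{equation}
Throughout, $\gamma>0$, $\{\beta_k\}_{k\ge1}$ is a sequence of positive numbers, $N\ge1$, and $S_k:=\sum_{j=1}^k\sqrt{\beta_j}$.

The following class collects the hypotheses on $K$ and $h$ in \cite[Theorem 36]{KL}.

\begin{definition}\label{def:class}
Let $K\subseteq\R^n$ be closed and let $h:\R^n\to\R\cup\{+\infty\}$ be lsc and finite on $K$. We write $(K,h)\in\mathcal S_\gamma$ if there is $\ox\in{\rm argmin}_K\,h$ such that, for all $y\in K$ and $t\in[0,1]$, the point $\ox+t(y-\ox)$ lies in $K$ and
\begin{equation}\label{ssq}
h(\ox+t(y-\ox))\le h(y)-t(1-t)\frac\gamma2\|y-\ox\|^2.
\end{equation}
\end{definition}

The minimizer $\ox$ is then unique, and we put $h^*:=h(\ox)$. For $\beta>0$ and $z\in\R^n$, the Moreau envelope is
\[
h_\beta(z):=\min_{y\in K}\Big\{h(y)+\frac1{2\beta}\|y-z\|^2\Big\},
\]
and $\Prox_{\beta h}(K,z)$ is the corresponding set of minimizers. This set is nonempty and compact because $h$ is lsc and bounded below on $K$. The function $h_\beta-\frac1{2\beta}\|\cdot\|^2$ is finite and concave, so $h_\beta$ is locally Lipschitz.

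The first inequality below is \cite[Proposition 26]{KL} when $z\in K$. We repeat the argument because we need it for all $z$.

\begin{lemma}\label{lem:prox}
Let $(K,h)\in\mathcal S_\gamma$, $z\in\R^n$, $\beta>0$ and $p\in\Prox_{\beta h}(K,z)$. Then
\begin{align}
2\langle z-p,p-\ox\rangle&\ge\gamma\beta\|p-\ox\|^2,\label{key}\\
\|p-\ox\|&\le(1+\gamma\beta/2)^{-1}\|z-\ox\|,\label{contr}\\
h(p)-h^*&\le C_\gamma(\beta)\|z-\ox\|^2,\qquad C_\gamma(\beta):=\frac{2(1+\gamma\beta)}{\beta(2+\gamma\beta)^2}.\label{value}
\end{align}
\end{lemma}

\begin{proof}
Compare $p$ with $p+s(\ox-p)\in K$, $s\in\,]0,1]$, in the proximal subproblem. By \eqref{ssq},
\[
0\le-s(1-s)\frac\gamma2\|p-\ox\|^2+\frac s\beta\langle z-p,p-\ox\rangle+\frac{s^2}{2\beta}\|p-\ox\|^2.
\]
Dividing by $s$ and letting $s\downarrow0$ gives \eqref{key}. Thus $\langle z-\ox,p-\ox\rangle\ge(1+\gamma\beta/2)\|p-\ox\|^2$, which implies \eqref{contr} and hence $\|z-p\|\ge\frac{\gamma\beta}{2+\gamma\beta}\|z-\ox\|$. Comparing $p$ with $\ox$ gives $2\beta(h(p)-h^*)\le\|z-\ox\|^2-\|z-p\|^2$, and \eqref{value} follows.
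\end{proof}

We now specify the methods among which optimality is measured.

\begin{definition}\label{def:method}
An \emph{$N$-step proximal method} in $\R^n$ knows $\gamma$ and $\beta_1,\dots,\beta_N$. At step $k$ it chooses $z^k\in\R^n$ and $\tau_k\in\,]0,\beta_k]$, and it receives the set $\Prox_{\tau_kh}(K,z^k)$ and the values $h_{\tau_k}(z^k)$ and $h(z^k)$. After $N$ steps it returns $\hat x\in\R^n$. All choices are Borel functions of the earlier answers and of a random seed. We define
\[
\D_N:=\sup_n\ \inf_{\rm methods}\ \sup_{(K,h)}\big(\E\|\hat x-\ox\|^2\big)^{1/2},\qquad
\V_N:=\sup_n\ \inf_{\rm methods}\ \sup_{(K,h)}\E[h(\hat x)-h^*].
\]
The inner suprema run over all $(K,h)\in\mathcal S_\gamma$ in $\R^n$ with $\|\ox\|\le1$, and in $\V_N$ we read $h(\hat x)$ as $+\infty$ if $\hat x\notin K$.
\end{definition}

By translation and scaling, the optimal errors under the condition $\|x^0-\ox\|\le R$ are $R\,\D_N$ and $R^2\V_N$. Our algorithms use less than the definition allows: they need only one arbitrary (measurably selected) proximal point per step, and no function values.

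We close with a formula for the sequence \eqref{Gamma}, which we write as $\Gamma_k(\gamma)$ when the modulus matters. For an interval of integers $I=\{i,\dots,m\}$, put $X_I:=\gamma\sqrt{\beta_i}\sum_{k\in I}\sqrt{\beta_k}$. Call $k$ a \emph{record} if $\sqrt{\beta_k}\,\Gamma_{k-1}>\sqrt{\beta_j}\,\Gamma_{j-1}$ for all $1\le j<k$. In particular, $1$ is a record.

\begin{lemma}\label{lem:Gamma}
$\Gamma_N$ is the maximum of $\prod_I(1+X_I)$ over all partitions of $\{1,\dots,N\}$ into intervals. The maximum is attained when the intervals start exactly at the records. Moreover, $\Gamma_N(2\gamma)\le\Gamma_N(\gamma)^2$.
\end{lemma}

\begin{proof}
Summing \eqref{Gamma} over $I=\{i,\dots,m\}$ gives $\Gamma_m\ge\Gamma_{i-1}(1+X_I)$, with equality if $i$ is a record and $I$ contains no other record. This proves the first two claims. The last one follows from $1+2X\le(1+X)^2$.
\end{proof}

\section{Worst-Case Functions for Proximal Methods}\label{sec:3}

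\subsection{Motivation}

The usual way to prove a lower bound is to find a function that discloses one new coordinate per query, and to hide the coordinates by a random rotation \cite{NY,WS,CDHS}. We follow this plan. Here the hiding must withstand global minimization at arbitrarily distant query points, and it must lose no constant factor. We therefore separate it from the following finite-dimensional structure.

\begin{definition}\label{def:chain}
A \emph{$\gamma$-chain} consists of a unit vector $a\in\R^{N+1}$ with positive coordinates, a compact convex set $P$ with $a\in P\subseteq\{x:0\le x\le a\}$, and a continuous function $f:P\to\R$ such that:
\begin{itemize}
\item[{\rm(C1)}] $f(a+t(x-a))\le f(x)-\frac\gamma4(1-t^2)\|x-a\|^2$ for all $x\in P$ and $t\in[0,1]$;
\item[{\rm(C2)}] for all $1\le k\le N$ and $x\in P$, there is $x'\in P$ with $x'_j=x_j$ for $j<k$, $x'_k\le x_k$, $x'_j=0$ for $j>k$, and
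\[
f(x')+\frac{\|x'\|^2}{2\beta_k}\le f(x)+\frac{\|x\|^2}{2\beta_k}.
\]
\end{itemize}
\end{definition}

Condition (C1) is the form of strong star quasiconvexity found in \cite[Corollary 16]{KL}. Condition (C2) says that the $k$th proximal step gains nothing from the coordinates beyond the $k$th.

\subsection{From Chains to Lower Bounds}

\begin{theorem}\label{thm:red} {\bf (Chains defeat randomized methods)}
If $(a,P,f)$ is a $\gamma'$-chain with $\gamma'>\gamma$, then
\[
\D_N\ge a_{N+1},\qquad \V_N\ge\min\{f(x):x\in P,\ x_{N+1}=0\}-f(a).
\]
These bounds persist if only problems with $K=\R^n$ and $h$ locally Lipschitz are admitted.
\end{theorem}

\begin{proof}
For $x\in P$, let $\ell(x):=\sum_j(a_j-x_j)$, so that $0\le\ell(x)\le\sqrt{N+1}\,\|x-a\|\le\sqrt{N+1}$. For small $\varepsilon>0$, set
\[
\lambda(x):=\varepsilon(1+\ell(x)),\quad \overline\lambda:=\varepsilon(1+\sqrt{N+1}),\quad \vartheta:=\min_{k\le N}\frac{\beta_k}{\beta_k+\overline\lambda},\quad \eta:=\varepsilon\sqrt{a_{N+1}}.
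\]
We take $\varepsilon$ so small that $\gamma'':=\vartheta\gamma'-4\varepsilon(N+1)$ is positive and $1/\gamma''+\overline\lambda\le1/\gamma$. Given an $n\times(N+1)$ matrix $U$ with orthonormal columns $U_1,\dots,U_{N+1}$, define the locally Lipschitz function
\begin{equation}\label{hU}
h(w):=\min_{x\in P}\Big\{\vartheta f(x)-\varepsilon\ell(x)^2+\frac{\|w-Ux\|^2}{2\lambda(x)}\Big\},\qquad w\in\R^n.
\end{equation}

\emph{Step 1: $(\R^n,h)\in\mathcal S_\gamma$ with $\ox=Ua$.} Let $x$ attain the minimum in \eqref{hU}. For $t\in[0,1]$, put $x^t:=a+t(x-a)$ and $w^t:=Ua+t(w-Ua)$. Then $\ell(x^t)=t\ell(x)$, $\lambda(x^t)\ge t\lambda(x)$ and $w^t-Ux^t=t(w-Ux)$. Using $x^t$ as a candidate for $h(w^t)$, we obtain from (C1) that
\begin{align*}
h(w)-h(w^t)&\ge\frac{1-t^2}4\gamma''\|x-a\|^2+\frac{1-t}{2\overline\lambda}\|w-Ux\|^2\\
&\ge\frac{1-t^2}4\cdot\frac{(\|x-a\|+\|w-Ux\|)^2}{1/\gamma''+\overline\lambda}\ge\frac\gamma4(1-t^2)\|w-Ua\|^2.
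\end{align*}
The middle step uses $2(1-t)\ge1-t^2$ and the Cauchy--Schwarz inequality. The case $t=0$ shows that $Ua$ minimizes $h$, and \eqref{ssq} follows from $1-t^2\ge2t(1-t)$.

\emph{Step 2: a generic query discloses one column.} For $z\in\R^n$ and $\tau\ge0$, let
\[
F_{z,\tau}(x):=\vartheta f(x)-\varepsilon\ell(x)^2+\frac{\|z-Ux\|^2}{2(\tau+\lambda(x))}.
\]
Minimizing first over $w$, we find for $\tau>0$ that
\begin{equation}\label{answers}
\begin{gathered}
h(z)=\min_PF_{z,0},\qquad h_\tau(z)=\min_PF_{z,\tau},\\
\Prox_{\tau h}(\R^n,z)=\Big\{\frac{\lambda(x)z+\tau Ux}{\lambda(x)+\tau}:x\in{\rm argmin}_P\,F_{z,\tau}\Big\}.
\end{gathered}
\end{equation}
Let $\zeta$ be the distance from $z$ to the range of $U$. Call $z$ \emph{$k$-generic} if $\sum_{j\ge k}\langle z,U_j\rangle^2\le\eta^2\zeta^2$. We claim that if $k\le N$, $z$ is $k$-generic and $0\le\tau\le\beta_k$, then all minimizers of $F_{z,\tau}$ lie in $P_k:=\{x\in P:x_j=0\text{ for }j>k\}$.

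Indeed, let $x\in P\setminus P_k$ and take $x'$ from (C2). Then $0\le x'\le x$ and $\Delta:=\ell(x')-\ell(x)=\sum_{j\ge k}(x_j-x'_j)>0$. Put $T:=\tau+\lambda(x)$ and $T':=\tau+\lambda(x')=T+\varepsilon\Delta$. Since $T'\le\beta_k+\overline\lambda\le\beta_k/\vartheta$ and $\ell(x')\ge a_{N+1}$, we have
\[
\vartheta(f(x')-f(x))\le\frac{\|x\|^2-\|x'\|^2}{2T'},\qquad \ell(x')^2-\ell(x)^2\ge a_{N+1}\Delta.
\]
Moreover, since $\|z-Ux\|\ge\zeta$,
\begin{align*}
\frac{\|z-Ux'\|^2}{2T'}-\frac{\|z-Ux\|^2}{2T}
&=\frac{\|x'\|^2-\|x\|^2+2\langle z,U(x-x')\rangle}{2T'}-\frac{\varepsilon\Delta\|z-Ux\|^2}{2TT'}\\
&\le\frac{\|x'\|^2-\|x\|^2}{2T'}+\frac{\eta\zeta\Delta}{T'}-\frac{\varepsilon\Delta\zeta^2}{2T'^2}.
\end{align*}
With $s:=\zeta/T'$, these three estimates give
\[
F_{z,\tau}(x')-F_{z,\tau}(x)\le-\Delta\Big(\varepsilon a_{N+1}-\eta s+\frac\varepsilon2s^2\Big)\le-\frac{\varepsilon a_{N+1}\Delta}2<0,
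\]
which proves the claim.

\emph{Step 3: all queries are generic.} Fix a method, and draw $U$ uniformly at random, independently of the seed. Consider the auxiliary run in which the $k$th query is answered by \eqref{answers} with $P_k$ in place of $P$. This answer involves only $U_1,\dots,U_k$. Let $z^1,\dots,z^N$ be the queries of this run and $z^{N+1}$ its output. Then $z^k$ is determined by the seed and $U_1,\dots,U_{k-1}$.

Condition on these data, and let $d$ be the distance from $z^k$ to the span of $U_1,\dots,U_{k-1}$. Each $U_j$ with $j\ge k$ is uniform on the unit sphere of the orthogonal complement of this span. Hence $\Sigma:=\sum_{j\ge k}\langle z^k,U_j\rangle^2$ has mean at most $\frac{N+1}{n-N}d^2$. Since $d^2=\Sigma+\zeta^2$, the point $z^k$ fails to be $k$-generic only if $(1+\eta^{-2})\Sigma>d^2$. By Markov's inequality, the probability that this happens for some $k\le N+1$ is at most $(1+\eta^{-2})(N+1)^2/(n-N)$. This is at most $\varepsilon$ for an $n$ that does not depend on the method.

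We may therefore fix $U$ so that, with probability at least $1-\varepsilon$ over the seed, $z^k$ is $k$-generic for every $k\le N+1$. On this event, Step 2 and induction show that the true run coincides with the auxiliary one.

\emph{Step 4: conclusion.} On the same event, $|\langle\hat x,U_{N+1}\rangle|\le\eta\zeta$, where $\zeta$ now refers to $\hat x$. By the Cauchy--Schwarz inequality, for all $x\in P$,
\[
\|\hat x-Ux\|^2\ge\zeta^2+(x_{N+1}-\langle\hat x,U_{N+1}\rangle)^2\ge\frac{x_{N+1}^2}{1+\eta^2}.
\]
Taking $x=a$ gives $\D_N^2\ge(1-\varepsilon)a_{N+1}^2/(1+\eta^2)$. Since $h^*\le\vartheta f(a)$, we also get
\[
\V_N\ge(1-\varepsilon)\min_{x\in P}\Big\{\vartheta(f(x)-f(a))-\varepsilon(N+1)+\frac{x_{N+1}^2}{2\overline\lambda(1+\eta^2)}\Big\}.
\]
Let $\varepsilon\downarrow0$. Then $\vartheta\to1$ and $\overline\lambda,\eta\to0$, and both assertions follow because $P$ is compact and $f$ is continuous.
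\end{proof}

\subsection{Two Families of Chains}

In both constructions we start from numbers $1=r_0>r_1>\dots>r_N>r_{N+1}=0$ and set
\begin{equation}\label{ak}
a_k:=(r_{k-1}^2-r_k^2)^{1/2},\qquad \mu:=\gamma/2,\qquad q_k:=(1+\mu\beta_k)^{-1}.
\end{equation}
Thus $\|a\|=1$, $\sum_{j>k}a_j^2=r_k^2$ and $a_{N+1}=r_N$. The first chain is a concave quadratic function on a simplex.

\begin{proposition}\label{prop:simplex} {\bf (Simplex chain)}
Suppose that $\beta_1\le\dots\le\beta_N$ and $r_{k-1}\ge(1+\gamma\beta_k)r_k$ for $k\le N$. Let $b_k$ be the larger root of
\begin{equation}\label{root}
(1+\mu\beta_k)b^2-a_kb+\mu\beta_kr_k^2=0.
\end{equation}
Then there is a $\gamma$-chain $(a,P,f)$ with
\begin{equation}\label{gap}
\min\{f(x):x\in P,\ x_{N+1}=0\}-f(a)=\frac{r_{N-1}^2-(a_N-b_N)^2}{2\beta_N}.
\end{equation}
\end{proposition}

\begin{proof}
The discriminant of \eqref{root} is $r_{k-1}^2-(1+\gamma\beta_k)^2r_k^2\ge0$, and $0<b_k<a_k$. Put $c^k:=(a_1,\dots,a_{k-1},a_k-b_k,0,\dots,0)$ for $k\le N$, and $c^{N+1}:=a$. Reading $\beta_{N+1}$ as $\beta_N$ in this proof, define
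\[
P:={\rm conv}\{c^1,\dots,c^{N+1}\},\qquad f(x):=-\sum_{j=1}^{N+1}\frac{x_j^2}{2\beta_j}.
\]

(C1): The function
\[
x\mapsto\langle\nabla f(x),x-a\rangle-\mu\|x-a\|^2=\sum_j\frac{x_j(a_j-x_j)}{\beta_j}-\mu\|x-a\|^2
\]
is concave and vanishes at $a$. At $c^k$, $k\le N$, it equals $(a_k-b_k)b_k/\beta_k-\mu(b_k^2+r_k^2)$, which is $0$ by \eqref{root}. Hence it is nonnegative on $P$. It follows that $\frac d{ds}f(a+s(x-a))\ge\mu s\|x-a\|^2$ for $x\in P$ and $s\in\,]0,1]$. Integration over $[t,1]$ gives (C1).

(C2): For a convex combination $x=\sum_j\alpha_jc^j$, take $x':=\sum_j\alpha_jc^{\min\{j,k\}}$. Its coordinates are as required. Since $0\le x'\le x$ and $\beta_j\ge\beta_k$ for $j\ge k$,
\[
f(x')-f(x)=\sum_{j\ge k}\frac{x_j^2-(x'_j)^2}{2\beta_j}\le\frac{\|x\|^2-\|x'\|^2}{2\beta_k}.
\]

Finally, every $x\in P$ with $x_{N+1}=0$ satisfies $0\le x\le c^N$. So the minimum in \eqref{gap} is attained at $c^N$, and \eqref{gap} follows.
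\end{proof}

The second chain does not require monotone parameters.

\begin{proposition}\label{prop:box} {\bf (Logarithmic chain)}
Suppose that there are numbers $\sigma_1,\dots,\sigma_N$ such that, for all $1\le k<m\le N+1$,
\begin{gather}
\sigma_k\ge2\gamma\beta_k,\qquad r_{k-1}\ge(1+2\sigma_k)r_k,\label{B1}\\
\sum_{k<i<m}\frac{\gamma^2\beta_k\beta_i}{\sigma_i^2}\,a_i^2\le q_ka_k^2+\sum_{k<i<m}a_i^2.\label{B2}
\end{gather}
Then there is a $\gamma$-chain $(a,P,f)$ with $a$ given by \eqref{ak}.
\end{proposition}

\begin{proof}
For $k\le N$, set
\[
L_k:=\frac{q_ka_k^2}{\beta_k},\qquad\delta_k:=\frac{2\mu r_k^2}{L_k},\qquad b_k:=q_k(1-\delta_k)a_k,\qquad H_k:=\mu r_k^2\ln\frac{a_k}{b_k}.
\]
By \eqref{B1}, $a_k^2\ge4\sigma_k(1+\sigma_k)r_k^2$, so $\delta_k\le\mu\beta_k/(2\sigma_k)\le1/8$. Therefore
\[
0<\ln\frac{a_k}{b_k}\le\mu\beta_k+2\delta_k\le\mu\beta_k\frac{1+\sigma_k}{\sigma_k},\qquad 0<H_k\le\frac{\gamma^2\beta_k}{16\sigma_k^2}a_k^2.
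\]
Together with \eqref{B2} and $\mu r_k^2=\delta_kL_k/2\le L_k/16$, this yields
\begin{equation}\label{budget}
\mu r_k^2+\sum_{k<i<m}H_i\le\frac{L_k}8+\frac1{8\beta_k}\sum_{k<i<m}a_i^2.
\end{equation}
Let $P:=\{x:0\le x\le a\}$. For $x\in P$ we write $y:=a-x$ and define $f(x):=\max_{1\le j\le N+1}f_j(y)$, where
\[
f_j(y):=\frac\mu2\sum_{i\le j}(y_i^2-a_i^2)-\sum_{i<j}H_i+\mu r_j^2\ln\frac{y_j}{a_j}.
\]
Here $\ln0=-\infty$, and the logarithmic term is absent for $j=N+1$. Thus $f$ is finite and continuous.

(C1): Since $\ln t\le-(1-t^2)/2$ and $r_j^2\ge\sum_{i>j}y_i^2$, we have $f_j(ty)\le f_j(y)-\frac\mu2(1-t^2)\|y\|^2$ for every $j$. Taking the maximum gives (C1).

(C2): Let $y':=(y_1,\dots,y_{k-1},\max\{y_k,b_k\},a_{k+1},\dots,a_{N+1})$ and $x':=a-y'$. Then $\|x'\|\le\|x\|$ and $f_j(y')=f_j(y)$ for $j<k$. Also $f_j(y')\le f_k(y')$ for $j>k$, because $y'_k\ge b_k$. If $y_k\ge b_k$, or if $f(x')=f_j(y')$ for some $j<k$, it follows that $f(x')\le f(x)$, and we are done.

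It remains to treat the case where $f(x')=f_k(y')$ and $y_k=sb_k$ with $0\le s<1$. Let $Q(u):=\frac\mu2u^2+\frac1{2\beta_k}(a_k-u)^2$, which differs from $(q_ka_k-u)^2/(2q_k\beta_k)$ by a constant. Then
\[
J:=Q(y_k)-Q(b_k)=\frac{L_k}2\Big[\big(\delta_k+(1-\delta_k)(1-s)\big)^2-\delta_k^2\Big].
\]
We must show that $\Lambda:=f(x)-f_k(y')+(\|x\|^2-\|x'\|^2)/(2\beta_k)$ is nonnegative.

Suppose that $s\ge1/2$. Then $J\ge L_k\delta_k(1-\delta_k)(1-s)\ge\frac74\mu r_k^2(1-s)$, while $-\ln s\le(2\ln2)(1-s)$. Using $f(x)\ge f_k(y)$, we get $\Lambda\ge J+\mu r_k^2\ln s\ge0$.

Suppose that $s<1/2$. Then $J\ge\frac{L_k}8(1+2\delta_k-3\delta_k^2)\ge\frac{L_k}8$. Let $m$ be the first index in $\{k+1,\dots,N\}$ with $y_m\ge a_m/2$, or $m:=N+1$ if there is none. Then $x_i>a_i/2$ for $k<i<m$. Using $f(x)\ge f_m(y)$, we get
\[
\Lambda\ge J-\Big(\frac\mu2\sum_{k<i\le m}a_i^2+\mu r_m^2\ln2\Big)-\sum_{k<i<m}H_i+\frac1{8\beta_k}\sum_{k<i<m}a_i^2.
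\]
The term in parentheses is at most $\mu r_k^2$, so $\Lambda\ge0$ by \eqref{budget}.
\end{proof}

\section{Optimal Linear Convergence on Star-Shaped Sets}\label{sec:4}

We consider the following over-relaxed PPA.

\begin{algorithm}[H]
\caption{Over-Relaxed PPA}\label{alg:1}
\begin{description}
\item[Step 0.] Choose $x^0\in\R^n$, and set $y^0:=x^0$ and $k:=1$.
\item[Step 1.] Compute
\[
x^k\in\Prox_{\beta_kh}(K,y^{k-1}),\qquad y^k:=x^k+\frac1{1+\gamma\beta_k}(x^k-y^{k-1}).
\]
\item[Step 2.] Increase $k$ by one and return to Step 1.
\end{description}
\end{algorithm}

This relaxation is the one known to turn the resolvent of a strongly monotone operator into a contraction \cite{BMW,PR}. The computation needs only \eqref{key}, so it carries over to our setting.

\begin{proposition}\label{prop:relax} {\bf (Convergence rate)}
Let $(K,h)\in\mathcal S_\gamma$. For arbitrary positive parameters, Algorithm \ref{alg:1} satisfies
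\[
\|y^N-\ox\|\le\frac{\|x^0-\ox\|}{\prod_{k=1}^N(1+\gamma\beta_k)},\qquad
h(x^N)-h^*\le\frac{C_\gamma(\beta_N)\|x^0-\ox\|^2}{\prod_{k=1}^{N-1}(1+\gamma\beta_k)^2}.
\]
\end{proposition}

\begin{proof}
Let $\rho:=1+\gamma\beta_k$, $e:=x^k-\ox$ and $d:=y^{k-1}-x^k$. By \eqref{key},
\begin{align*}
\|y^{k-1}-\ox\|^2-\rho^2\|y^k-\ox\|^2&=\|e+d\|^2-\|\rho e-d\|^2\\
&=(1+\rho)\big(2\langle d,e\rangle-\gamma\beta_k\|e\|^2\big)\ge0.
\end{align*}
This proves the first bound. The second follows from \eqref{value} with $z=y^{N-1}$.
\end{proof}

Our first main result states that neither bound can be improved, even by a constant factor.

\begin{theorem}\label{thm:exact} {\bf (Exact optimal rates)}
If $\beta_1\le\dots\le\beta_N$, then
\[
\D_N=\prod_{k=1}^N\frac1{1+\gamma\beta_k},\qquad
\V_N=\frac{2(1+\gamma\beta_N)}{\beta_N(2+\gamma\beta_N)^2}\prod_{k=1}^{N-1}\frac1{(1+\gamma\beta_k)^2}.
\]
Both values are attained by Algorithm \ref{alg:1} with $x^0=0$.
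\end{theorem}

\begin{proof}
Proposition \ref{prop:relax} gives the upper bounds. For the lower bounds, let $\gamma'>\gamma$ and apply Proposition \ref{prop:simplex} with modulus $\gamma'$ and $r_k:=\prod_{j\le k}(1+\gamma'\beta_j)^{-1}$ for $k\le N$. Theorem \ref{thm:red} gives $\D_N\ge r_N$.

Next, keep $r_0,\dots,r_{N-1}$ fixed and let $r_N\downarrow0$, as Proposition \ref{prop:simplex} permits. Then $a_N\to r_{N-1}$ and $b_N\to r_{N-1}/(1+\gamma'\beta_N/2)$, so the right-hand side of \eqref{gap} tends to $C_{\gamma'}(\beta_N)r_{N-1}^2$. By Theorem \ref{thm:red}, $\V_N$ is at least this limit. Letting $\gamma'\downarrow\gamma$ completes the proof.
\end{proof}

\begin{remark}\label{rem:ppa}
\begin{itemize}
\item[$(i)$] Under the hypothesis $\beta_k\ge\beta$ of \cite{KL}, Proposition \ref{prop:relax} replaces the exponent $-N/2$ in \eqref{KLrate} by $-N$. The points $y^k$ may leave $K$, but by \eqref{contr} the feasible points $x^k$ converge at the same linear rate.

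\item[$(ii)$] For the PPA itself, \eqref{contr} gives the factor $\prod_k(1+\gamma\beta_k/2)^{-1}$, which is attained by $h=\frac\gamma4\|\cdot\|^2$. Thus the PPA is not optimal, and it can fail to reach $\ox$ when $\sum_k\beta_k<+\infty$. For $\beta_k\ge\beta$, inequality \eqref{value} also gives it the linear rate in function values that was missing in \cite[Remark 38$(c)$]{KL}.

\item[$(iii)$] For a constant parameter $\beta$ with $\gamma\beta\le1$, halving the distance takes order $(\gamma\beta)^{-1}$ steps. The square-root acceleration available for strongly convex functions is therefore impossible in $\mathcal S_\gamma$.
\end{itemize}
\end{remark}

\section{Acceleration for Arbitrary Proximal Parameters}\label{sec:5}

Without monotonicity the formula for $\D_N$ fails, because one long proximal step can accelerate the short steps that follow it. Indeed, if $x^1\in\Prox_{\beta_1h}(K,y)$, then
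\begin{equation}\label{long}
h(x^1)-h(x)\le\frac1{2\beta_1}\|x-y\|^2,\quad\forall~x\in K.
\end{equation}
This bounds all later decrease of $h$, and will take the place of convexity in the analysis of a momentum method.

We choose the query points at random on a segment. This device comes from continuized acceleration \cite{Even,WW}; see also \cite{CMO} for nonsmooth problems. We use it in the following form.

\begin{lemma}\label{lem:random}
Let $(K,h)\in\mathcal S_\gamma$, $x,v\in\R^n$ and $\beta,\theta>0$. Let $\omega$ be uniform on $[0,1]$, $z:=v+\omega^\theta(x-v)$, $p\in\Prox_{\beta h}(K,z)$ and $g:=(z-p)/\beta$. Then
\[
\E[h_\beta(z)]-h_\beta(x)=\theta\,\E\langle g,v-z\rangle.
\]
\end{lemma}

\begin{proof}
The function $\varphi(s):=h_\beta(v+s(x-v))$ is Lipschitz on $[0,1]$. It is bounded above by $s\mapsto h(p)+\frac1{2\beta}\|v+s(x-v)-p\|^2$, with equality at $s=\omega^\theta$. Almost surely $\varphi$ is differentiable at this $s\in\,]0,1[$. Then $\varphi'(s)=\langle g,x-v\rangle$, and so $\langle g,v-z\rangle=-s\varphi'(s)$. The distribution function of $\omega^\theta$ is $s^{1/\theta}$, and integration by parts gives
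\[
\E[\varphi(\omega^\theta)]-\varphi(1)=-\int_0^1s^{1/\theta}\varphi'(s)\,ds=\theta\,\E\langle g,v-z\rangle.\qedhere
\]
\end{proof}

\begin{algorithm}[H]
\caption{Randomized Accelerated PPA}\label{alg:2}
\begin{description}
\item[Step 0.] Choose $y\in\R^n$. Set $A:=\beta_1/3$ and $u_k:=1+\frac\gamma5\sqrt{\beta_1}\,S_k$, and for $k\ge2$,
\[
\xi_k:=\frac{u_k^2-u_{k-1}^2}\gamma,\qquad d_k:=u_k^2+\gamma\beta_ku_{k-1}^2,\qquad\kappa_k:=u_{k-1}^2\Big(\beta_k+\frac{2\xi_k}{d_k}\Big).
\]
\item[Step 1.] Compute $x^1\in\Prox_{\beta_1h}(K,y)$ and set $v^1:=x^1$.
\item[Step 2.] For $k=2,3,\dots$, draw $\omega_k$ uniformly from $[0,1]$, independently of the past, and compute
\begin{align*}
z^k&:=v^{k-1}+\omega_k^{\kappa_k/A}(x^{k-1}-v^{k-1}),\qquad x^k\in\Prox_{\beta_kh}(K,z^k),\\
v^k&:=x^k+\frac1{d_k}\Big(u_{k-1}^2(v^{k-1}-z^k)-\frac{\xi_k}{\beta_k}(z^k-x^k)\Big).
\end{align*}
\item[Step 3.] After $N$ proximal steps, return $y^N:=v^N+(y-v^N)/(2u_N^2)$.
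\end{description}
\end{algorithm}

\begin{theorem}\label{thm:acc} {\bf (Accelerated convergence on star-shaped sets)}
Let $(K,h)\in\mathcal S_\gamma$. For arbitrary positive parameters, Algorithm \ref{alg:2} satisfies
\begin{equation}\label{accrate}
\E\|y^N-\ox\|^2\le\frac{3u_N^2-1}{2u_N^4}\|y-\ox\|^2\le\min\Big\{\frac1{u_N},\frac3{2u_N^2}\Big\}\|y-\ox\|^2.
\end{equation}
Moreover, the feasible iterates satisfy $\|x^k-\ox\|=O(1/u_k)$ almost surely.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:prox} and induction, the random variables below are bounded for each $k$. We first show that
\[
\mathcal E_k:=2A(h(x^k)-h^*)+u_k^2\big(\|v^k-\ox\|^2+\|v^k-x^k\|^2\big)
\]
is a supermartingale. Fix $k\ge2$, drop the index from $\beta_k,\xi_k,d_k,\kappa_k$, and write
\[
B:=u_{k-1}^2,\qquad w:=v^{k-1}-z^k,\qquad g:=(z^k-x^k)/\beta,\qquad e:=x^k-\ox.
\]
Then $d(v^k-x^k)=Bw-\xi g$, $v^{k-1}-x^k=w+\beta g$ and $d-B=\gamma(\xi+B\beta)$. Expanding the squares about $x^k$, we find
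\begin{multline*}
d\|v^k-\ox\|^2-B\|v^{k-1}-\ox\|^2\\
=\frac1d\|Bw-\xi g\|^2-B\|w+\beta g\|^2-(\xi+B\beta)\big(2\langle g,e\rangle-\gamma\|e\|^2\big),
\end{multline*}
where $2\langle g,e\rangle\ge\gamma\|e\|^2$ by \eqref{key}. Since $B\le u_k^2\le d$ and $\|w\|\le\|v^{k-1}-x^{k-1}\|$, it follows that
\begin{align*}
\mathcal E_k-\mathcal E_{k-1}&\le2A(h(x^k)-h(x^{k-1}))+\frac2d\|Bw-\xi g\|^2-B\|w+\beta g\|^2-B\|w\|^2\\
&\le2A(h(x^k)-h(x^{k-1}))-2\kappa\langle g,w\rangle+\frac{2\xi^2}d\|g\|^2.
\end{align*}
Now $\xi=\frac15(u_k+u_{k-1})\sqrt{\beta_1\beta}$, so $2\xi^2/d\le\frac8{25}\beta_1\beta\le A\beta$. Also $h(x^k)+\frac\beta2\|g\|^2=h_\beta(z^k)$, and $h(x^{k-1})\ge h_\beta(x^{k-1})$ because $x^{k-1}\in K$. Hence
\[
\mathcal E_k-\mathcal E_{k-1}\le2A\big(h_\beta(z^k)-h_\beta(x^{k-1})\big)-2\kappa\langle g,v^{k-1}-z^k\rangle.
\]
By Lemma \ref{lem:random} with $\theta=\kappa/A$, the right-hand side has conditional mean zero. Thus $\{\mathcal E_k\}_k$ is a nonnegative supermartingale. It is therefore bounded almost surely, and the last assertion follows from $u_k^2\|x^k-\ox\|^2\le2\mathcal E_k$.

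To prove \eqref{accrate}, note that $u_1\|x^1-\ox\|\le\|y-\ox\|$ by \eqref{contr}. By \eqref{long},
\[
2A(h(x^1)-h(x^N))\le\frac13\|x^N-y\|^2\le\|v^N-x^N\|^2+\frac12\|v^N-y\|^2.
\]
Inserting both estimates into $\E[\mathcal E_N]\le\E[\mathcal E_1]$ and using $u_N\ge1$, we obtain
\[
\E\big[\|v^N-\ox\|^2-t\|v^N-y\|^2\big]\le2t\|y-\ox\|^2,\qquad t:=\frac1{2u_N^2}.
\]
Since $y^N=ty+(1-t)v^N$, identity \eqref{iden} gives
\begin{align*}
\E\|y^N-\ox\|^2&=t\|y-\ox\|^2+(1-t)\,\E\big[\|v^N-\ox\|^2-t\|v^N-y\|^2\big]\\
&\le(3t-2t^2)\|y-\ox\|^2.
\end{align*}
This is the first inequality in \eqref{accrate}. The second follows from $3u^2\le2u^3+1$ for $u\ge0$.
\end{proof}

Restarting Algorithm \ref{alg:2} at the records gives our second main result. Whether $k$ is a record depends only on $\gamma$ and $\beta_1,\dots,\beta_k$, so the resulting method needs neither $N$ nor the future parameters.

\begin{theorem}\label{thm:all} {\bf (Optimal rate for every parameter sequence)}
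For all $\gamma>0$, $N\ge1$ and $\beta_1,\dots,\beta_N>0$,
\[
\frac1{10}\ln\Gamma_N\le\ln\frac1{\D_N}\le4\ln\Gamma_N.
\]
\end{theorem}

\begin{proof}
For the first inequality, split $\{1,\dots,N\}$ into intervals starting at the records. On each interval $I$ in turn, run Algorithm \ref{alg:2} with the parameters $\{\beta_k\}_{k\in I}$, starting from the previous output (initially from $0$). By \eqref{accrate}, this multiplies the mean squared distance to $\ox$ by at most $(1+X_I/5)^{-1}\le(1+X_I)^{-1/5}$. Lemma \ref{lem:Gamma} then gives $\D_N^2\le\Gamma_N^{-1/5}$.

For the second inequality, we use Proposition \ref{prop:box} with
\[
G_k:=\Gamma_k(2\gamma),\qquad r_k:=G_k^{-2},\qquad\sigma_k:=G_k/G_{k-1}-1\qquad(k\le N).
\]
By \eqref{Gamma},
\begin{equation}\label{sigma}
\sigma_i\ge2\gamma\sqrt{\beta_i\beta_k}\;G_{k-1}/G_{i-1},\quad\forall~k\le i.
\end{equation}
The case $i=k$ and the equality $r_{k-1}/r_k=(1+\sigma_k)^2$ give \eqref{B1}. By \eqref{sigma} and $a_i^2\le2r_{i-1}(r_{i-1}-r_i)$, the left-hand side of \eqref{B2} is at most
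\[
\sum_{k<i<m}\frac{r_{k-1}}{4r_{i-1}}a_i^2\le r_{k-1}(r_k-r_{m-1})\le(r_{k-1}-r_k)r_k+(r_k^2-r_{m-1}^2).
\]
The first term on the right is at most $q_ka_k^2$ because $r_k\le q_kr_{k-1}$, and the second equals $\sum_{k<i<m}a_i^2$. So \eqref{B2} holds.

Thus, for every $\gamma>0$, there is a $\gamma$-chain with $a_{N+1}=\Gamma_N(2\gamma)^{-2}$. Apply this with $\gamma'>\gamma$, use Theorem \ref{thm:red}, and let $\gamma'\downarrow\gamma$. By Lemma \ref{lem:Gamma}, $\D_N\ge\Gamma_N(2\gamma)^{-2}\ge\Gamma_N^{-4}$.
\end{proof}

\begin{corollary}\label{cor:iff} {\bf (Necessary and sufficient condition)}
$\D_N\to0$ if and only if $\sum_k\sqrt{\beta_k}=+\infty$. In that case, the iterates $x^k$ of Algorithm \ref{alg:2} converge to $\ox$ almost surely for every $(K,h)\in\mathcal S_\gamma$.
\end{corollary}

\begin{proof}
Lemma \ref{lem:Gamma} gives $1+\gamma\sqrt{\beta_1}\,S_N\le\Gamma_N\le\exp(\gamma S_N^2)$. Apply Theorems \ref{thm:all} and \ref{thm:acc}.
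\end{proof}

For rapidly decaying parameters, Algorithm \ref{alg:2} has the optimal exponent without any restart.

\begin{proposition}\label{prop:fast} {\bf (Sharp exponent)}
Suppose that $\sqrt{\beta_k}\,S_k\to0$. For every $\nu>1$ there are $c_1,c_2>0$, independent of $N$, such that
\[
c_1S_N^{-\nu}\le\D_N\le c_2S_N^{-1}.
\]
\end{proposition}

\begin{proof}
The upper bound follows from \eqref{accrate}. Since $\beta_k\to0$, we can choose $c\ge4$ with $\frac{4\nu}{(\nu-1)c^2}\le\inf_kq_k$. Put $G_k:=\Gamma_k(c\gamma)$, and for $k\le N$ let $r_k:=G_k^{-\nu}$ and $\sigma_k:=\frac12(G_k/G_{k-1}-1)$. Then \eqref{sigma} holds with $c/2$ in place of $2$, and \eqref{B1} follows. With $s_0:=r_{m-1}^2/r_{k-1}^2$, the left-hand side of \eqref{B2} is at most
\[
\frac4{c^2}\sum_{k\le i<m}\Big(\frac{r_{k-1}}{r_{i-1}}\Big)^{2/\nu}a_i^2\le\frac{4r_{k-1}^2}{c^2}\int_{s_0}^1s^{-1/\nu}ds\le\frac{4\nu\,r_{k-1}^2(1-s_0)}{(\nu-1)c^2}\le q_k\sum_{k\le i<m}a_i^2.
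\]
Hence \eqref{B2} holds, and there is a $\gamma$-chain with $a_{N+1}=G_N^{-\nu}$.

Let $M_k:=\max_{j\le k}\sqrt{\beta_j}\,G_{j-1}\ge\sqrt{\beta_1}$. By \eqref{Gamma}, $G_k\le1+c\gamma S_kM_k$. So, for all large $k$,
\[
\sqrt{\beta_k}\,G_{k-1}\le\sqrt{\beta_k}+c\gamma\sqrt{\beta_k}\,S_kM_{k-1}\le M_{k-1}.
\]
Thus $M_k$ is eventually constant and $G_N=O(S_N)$. The hypothesis does not involve $\gamma$, so the same construction works with modulus $2\gamma$, and Theorem \ref{thm:red} gives the lower bound.
\end{proof}

\begin{remark}
\begin{itemize}
\item[$(i)$] Let $\beta_k=k^{-\alpha}$. Then $\D_N=N^{-(1-\alpha/2)+o(1)}$ for $1<\alpha<2$, and $\D_N=(\ln N)^{-1+o(1)}$ for $\alpha=2$. In both cases the PPA fails already on a quadratic function, by Remark \ref{rem:ppa}$(ii)$. For $\alpha>2$, no proximal method has a dimension-free convergence guarantee.

\item[$(ii)$] Unlike the PPA, both of our algorithms require a positive lower bound on the modulus. As in \cite{KL}, the proximal subproblems are assumed to be solved globally. The dimension of our worst-case functions depends on $N$, so the lower bounds do not exclude faster methods in a fixed dimension.
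\end{itemize}
\end{remark}

\section{Conclusions and Future Work}\label{sec:6}

For strongly star quasiconvex functions on star-shaped sets, we have found the exact optimal rates of proximal methods with nondecreasing parameters. For arbitrary parameters, we have found the optimal rate up to absolute constants in the exponent, together with the precise condition for convergence.

We do not claim that the constants $1/10$ and $4$ in Theorem \ref{thm:all} are sharp, and the exact value of $\D_N$ for general sequences remains open. We also do not know whether a deterministic method can match Algorithm \ref{alg:2}, or how much inexactness in the proximal steps the acceleration tolerates.

\begin{thebibliography}{99}\small

\bibitem{ABKLY} M. Ahookhosh, J.M.M. de Brito, A. Kabgani, F. Lara, J. Yuan, Quasar-convex optimization: fundamental properties and high-order proximal-point methods, arXiv:2604.26735 (2026).

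\bibitem{BMW} H.H. Bauschke, S.M. Moffat, X. Wang, Firmly nonexpansive mappings and maximally monotone operators: correspondence and duality, arXiv:1101.4688 (2011).

\bibitem{BLY} J.M.M. Brito, F. Lara, J. Yuan, Beyond monotone operators: Zarantonello-type surjectivity theorems and the proximal point algorithm, arXiv:2611.23997 (2026).

\bibitem{CDHS} Y. Carmon, J.C. Duchi, O. Hinder, A. Sidford, Lower bounds for finding stationary points I, arXiv:1710.11606 (2017).

\bibitem{CMO} A. Cutkosky, H. Mehta, F. Orabona, Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion, ICML (2023).

\bibitem{Even} M. Even et al., Continuized accelerations of deterministic and stochastic gradient descents, and of gossip algorithms, NeurIPS (2021).

\bibitem{GGIM} C. Guille-Escuret, B. Goujaud, A. Ibrahim, I. Mitliagkas, Gradient descent is optimal under lower restricted secant inequality and upper error bound, arXiv:2203.00342 (2022).

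\bibitem{Guler} O. G\"uler, New proximal point algorithms for convex minimization, SIAM J. Optim. 2, 649--664 (1992).

\bibitem{HSS} O. Hinder, A. Sidford, N.S. Sohoni, Near-optimal methods for minimizing star-convex functions and beyond, arXiv:1906.11985 (2019).

\bibitem{JGR} U. Jang, S. Das Gupta, E.K. Ryu, Computer-assisted design of accelerated composite optimization methods: OptISTA, arXiv:2305.15704 (2023).

\bibitem{KL} P.Q. Khanh, F. Lara, Star quasiconvexity: a unified approach for linear convergence of first-order methods beyond convexity, arXiv:2510.24981 (2025; version of May 2026).

\bibitem{MR} D. Mart\'inez-Rubio, Smooth quasar-convex optimization with constraints, arXiv:2510.01943 (2025).

\bibitem{MSHS} J.F. Matos Ascona, D. Rodrigues Souza, J.C. Huaccha Neyra, L. Santa Cruz Calder\'on, Exact moduli and optimal constants for quasar-convex functions, arXiv:2612.46952.

\bibitem{NY} A.S. Nemirovsky, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley (1983).

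\bibitem{PR} J. Park, E.K. Ryu, Exact optimal accelerated complexity for fixed-point iterations, ICML (2022).

\bibitem{WW} J.-K. Wang, A. Wibisono, Continuized acceleration for quasar convex functions in non-convex optimization, arXiv:2302.07851 (2023).

\bibitem{WS} B. Woodworth, N. Srebro, Tight complexity bounds for optimizing composite objectives, NeurIPS (2016).

\end{thebibliography}

\end{document}
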